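# Minimax Deconvolution of the Density of a Mixed Measure for an Arbitrary Set of Jump Points

Claude

*Autonomous unpublished manuscript*

Abstract—**A random variable is observed with an additive error whose density is known, bounded and ordinary smooth of order $\beta$. Its law is the sum of a Hölder density of order $s$ and an arbitrary nonnegative measure carried by a closed set. For every known closed set, every point and every sample size $n$, we find the minimax mean squared error for the density, up to constants independent of all three. An explicit linear estimator attains it. For $q$ jump points at unknown positions, with $q\log^2(eq)\le n^{1/(2\beta+1)}$, we show that the exact order is $\big(q^{2\beta+1}/(n\log^3(eq))\big)^{2s/(2s+2\beta+1)}$.**

Keywords—mixed measure; deconvolution; kernel estimate; minimax risk

## I. INTRODUCTION

Let $X$ be a real random variable with law
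$$d\mu=f(u)\,du+d\nu, \tag{1}$$
where $f$ is a nonnegative Hölder function of order $s$ and $\nu$ is an unknown nonnegative measure carried by a closed set $\Lambda$. The basic example is $\nu=\sum_{m=1}^q a_m\delta_{\lambda_m}$, with jump points $\lambda_m$ and amplitudes $a_m$. We observe $n$ independent copies $Y_i=X_i+\varepsilon_i$, where the error is independent of $X_i$ and has a known density $h$. We wish to estimate $f(x)$.

The case $\nu=0$ is treated in Carroll and Hall [3], Stefanski and Carroll [4] and Fan [5]. When the characteristic function of $h$ decays like $|\xi|^{-\beta}$, the optimal mean squared error is of order $n^{-2s/(2s+2\beta+1)}$.

Filali and Sabre [1], following Sabre [2], take finitely many known jump points and $s=2$. Near these points their Theorem 1 bounds the bias by $O(1/M_n)$ plus a kernel tail term, and the variance by $O(1/(nb^{2\beta+1}))$, where the bandwidth $b$ satisfies $M_nb\to0$. These bounds cannot give a mean squared error below the order $n^{-2/(2\beta+3)}$.

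One atom at a known position is studied by van Es, Gugushvili and Spreij [6] and Lee et al. [7]. For that model, Gugushvili, van Es and Spreij [8] obtain the optimal integrated risk, and Costa et al. [9] give adaptive estimators. Lee et al. [10] use sieves for finitely many atoms. Saha and Ramdas [11] and Panov and Ryabchenko [12] allow countably many atoms, but without measurement error. None of these works determines how the risk depends on the set $\Lambda$.

This dependence matters in practice. If some of the values are rounded to a fine grid before the error is added, then many jump points fall inside one smoothing window, and a bound for fixed $q$ says little.

Under hypotheses a)–c) below, we prove two theorems.

Theorem 1 gives the order of the minimax risk for **every** known closed set. The jump points may collide or accumulate, and $\nu$ need not be discrete. The risk is that of a regression without measurement error whose design intensity is
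$$1+n\min\{\operatorname{dist}(u,\Lambda),\,n^{-1/(2s+2\beta+1)}\}^{2\beta}.$$
In the setting of [1] this gives the optimal rate $n^{-4/(2\beta+5)}$, uniformly in $x$ and in the positions of the jump points. It also identifies exactly the sets for which the classical rate survives.

Theorem 2 gives the order of the risk, including its logarithmic factor, for $q$ unknown jump points with $q\log^2(eq)\le n^{1/(2\beta+1)}$.

Several tools come from earlier work. The description of a minimax risk by a modulus of continuity is due to Donoho and Liu [13]. Local polynomials with a degenerate design are studied by Gaïffas [14], and Bertin and Klutchnikoff [15] use Christoffel functions in pointwise density estimation. Section III borrows the composition of a Chebyshev polynomial with an exponential from Carpentier et al. [16], who found the corresponding logarithmic factor for a Gaussian mean under one-sided contamination. Its lower bound uses moment matching, as in [16] and [17].

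Section II deals with a known set and gives examples. Section III deals with unknown jump points. Section IV concludes.

## II. KERNEL ESTIMATE OF THE DENSITY FOR A KNOWN SET

Write $\Phi_g(\xi)=\int e^{i\xi u}g(u)\,du$, and likewise for measures. The hypotheses on the error are:

a) $h$ is bounded;

b) $|\Phi_h(\xi)|\ge c(1+|\xi|)^{-\beta}$;

c) $\Phi_h$ is continuously differentiable and $|\Phi_h(\xi)|+|\Phi_h'(\xi)|\le C(1+|\xi|)^{-\beta}$.

Since $h\in L^2$, they force $\beta>1/2$. They hold for Laplace errors and for Gamma errors of shape at least one. The upper bounds use only a) and b).

Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$, $r=\lceil\beta\rceil$ and
$$\|f\|_{(s)}=\sum_{j\le\ell}\|f^{(j)}\|_\infty+\sup_{u\ne u'}\frac{|f^{(\ell)}(u)-f^{(\ell)}(u')|}{|u-u'|^{s-\ell}}.$$
Let $\mathcal M(\Lambda)$ be the set of nonnegative pairs $(f,\nu)$ such that $\|f\|_{(s)}\le L$, $\nu$ is carried by $\Lambda$, and (1) is a probability measure. For a class $\mathcal M$ of pairs, put
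$$R_n(x,\mathcal M)=\inf_{\hat f}\sup_{\mathcal M}E\big(\hat f-f(x)\big)^2.$$
Unless otherwise stated, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $h,\beta,s,L$. In the proofs we take $x=0$, by translation.

Fix $U\in C_c^\infty(-\frac12,\frac12)$ with $0\le U\le1$ and $U=1$ on $[-\frac14,\frac14]$. For an interval $G$ with centre $c_G$, put $U_G(u)=U((u-c_G)/|G|)$.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$. If $J'\subset J$ are intervals with $|J'|\gtrsim|J|$, equivalence of norms gives
$$|J|^{2j+1}\sup_J|P^{(j)}|^2\lesssim\int_{J'}P^2,\qquad P\in\mathcal P,\ j\ge0. \tag{2}$$

### A. Preliminary Results

We use the Sobolev norms $\|\psi\|_{\pm\beta}^2=\int(1+\xi^2)^{\pm\beta}|\Phi_\psi|^2d\xi$, which are dual up to a constant. Functions with $\|\psi\|_\beta<\infty$ are taken continuous. For an interval $J$, put $|\psi|_{\beta,J}^2=\int_J|\psi^{(\beta)}|^2$ if $\beta$ is an integer, and otherwise
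$$|\psi|_{\beta,J}^2=\iint_{J^2}\frac{|\psi^{(r-1)}(u)-\psi^{(r-1)}(u')|^2}{|u-u'|^{1+2(\beta-r+1)}}\,du\,du'.$$
Then $\|\psi\|_\beta^2\asymp\int\psi^2+|\psi|^2_{\beta,\mathbb R}$, and $\sum_J|\psi|_{\beta,J}^2\le|\psi|_{\beta,\mathbb R}^2$ for nonoverlapping intervals.

The lower bounds will use the probability densities
$$f_0(u)=\frac{\kappa}{\pi(1+\kappa^2u^2)},\qquad f_1(u)=\frac{2\kappa^3u^2}{\pi(1+\kappa^2u^2)^2},$$
with $\kappa$ so small that $\|f_i\|_{(s)}\le L/2$.

**Lemma 1** *1) Let $\|\psi\|_\beta<\infty$, and let $W_\psi\in L^2$ have Fourier transform $\Phi_\psi(\xi)/\Phi_h(-\xi)$. Then*
$$EW_\psi(Y_1)=\int\psi\,d\mu,\qquad EW_\psi^2(Y_1)\lesssim\|\psi\|_\beta^2.$$

*2) For finite signed measures $\Delta$ carried by a fixed bounded interval, and $i=0,1$,*
$$\int\frac{(\Delta*h)^2}{f_i*h}\lesssim\|\Delta\|_{-\beta}^2.$$

Proof: 1) The continuous function $u\mapsto\int W_\psi(u+y)h(y)\,dy$ has Fourier transform $\Phi_\psi$, so it equals $\psi$ everywhere. This gives the mean. The density of $Y_1$ is at most $\|h\|_\infty$, so Plancherel's identity and b) give the second moment.

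2) The function $f_i*h$ is positive and continuous. The tails of $f_i$ then give $f_i*h(y)\gtrsim(1+y^2)^{-1}$. By Plancherel's identity and c),
$$\int(1+y^2)(\Delta*h)^2dy\lesssim\|\Delta\|_{-\beta}^2+\|u\Delta\|_{-\beta}^2.$$
On the support of $\Delta$, the factor $u$ agrees with a fixed function in $C_c^\infty$. Multiplication by such a function is bounded for $\|\cdot\|_{-\beta}$. ∎

**Lemma 2** *1) Let $G$ range over disjoint open intervals of length at most one. Let $\psi_G\in C_c^\infty(G)$ satisfy $|\psi_G^{(j)}|\le A_G|G|^{-j}$ for $0\le j\le r$. Then*
$$\Big\|\sum_G\psi_G\Big\|_\beta^2\lesssim\sum_GA_G^2|G|^{1-2\beta}.$$

*2) Let an interval $J$ contain $r$ nodes at mutual distances at least $|J|/(2r)$, and let $\Pi_J$ be Lagrange interpolation at these nodes. The Lagrange basis polynomials are bounded by $C$ on $J$, and*
$$\sup_J|\psi-\Pi_J\psi|\lesssim|J|^{\beta-1/2}|\psi|_{\beta,J}.$$

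Proof: 1) At most two of the $\psi_G$ contribute at any pair $(u,u')$. Hence $|\sum\psi_G|^2_{\beta,\mathbb R}\le2\sum|\psi_G|^2_{\beta,\mathbb R}$. Rescaling $G$ to unit length bounds each term by $CA_G^2|G|^{1-2\beta}$, and the $L^2$ part is smaller. When the right side is finite, the same bound on the tails shows that the series converges in norm, hence uniformly.

2) Rescale to $|J|=1$. The separation of the nodes bounds the basis. By the Bramble–Hilbert inequality [18] and the Sobolev embedding for $\beta>1/2$, some polynomial $Q$ of degree less than $r$ satisfies $\sup_J|\psi-Q|\lesssim|\psi|_{\beta,J}$. Since $\Pi_JQ=Q$, the result follows. ∎

The next lemma bounds the bias of a weighted polynomial fit, with a constant independent of the weight.

**Lemma 3** *Let $\rho\ge1$ be a bounded weight on $I=[-H,H]$. Let $K\in\mathcal P$ satisfy $\int_IKP\rho=P(0)$ for all $P\in\mathcal P$. Let $e_\rho$ be the minimum of $\int_IP^2\rho$ over monic polynomials of degree $\ell$. Then*
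$$\Big|\int_IKf\rho-f(0)\Big|^2\lesssim\|f\|_{(s)}^2\,H^{2(s-\ell)}e_\rho K(0).$$

Proof: Let $g$ be $f$ minus its projection on $\mathcal P$ in $L^2(I,\rho)$. The left side is $g(0)^2$. Being orthogonal to $\mathcal P$, the function $g$ has at least $\ell+1$ zeros in $I$. By Rolle's theorem $g^{(\ell)}$ has a zero, so
$$\sup_I|g^{(\ell)}|\le\|f\|_{(s)}(2H)^{s-\ell}.$$
If $\ell=0$, then $e_\rho K(0)=1$ and we are done.

For $\ell\ge1$ we use Jacobi's representation of least squares as an average of interpolants. Draw $(u_1,\dots,u_\ell)\in I^\ell$ with density proportional to $\prod_{i<j}(u_i-u_j)^2\prod_i\rho(u_i)$. Recall Andréief's identity
$$\int_{I^\ell}\det[\phi_j(u_i)]\det[\chi_j(u_i)]\prod_i\rho(u_i)\,du_i=\ell!\det\Big[\int_I\phi_i\chi_j\rho\Big].$$
With Cramer's rule, it shows that each coefficient of the interpolant of $g$ at these nodes has mean zero, because $g$ is orthogonal to $1,\dots,u^{\ell-1}$. The interpolation error formula therefore gives $|g(0)|\le\sup_I|g^{(\ell)}|\,E\prod_i|u_i|$.

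Let $D(\cdots)$ denote a Gram determinant in $L^2(I,\rho)$. The same identity gives
$$E\prod_iu_i^2=\frac{D(u,\dots,u^\ell)}{D(1,\dots,u^{\ell})}\cdot\frac{D(1,\dots,u^\ell)}{D(1,\dots,u^{\ell-1})}=K(0)\,e_\rho.$$
The Cauchy–Schwarz inequality ends the proof. ∎

### B. Estimation of f at an Arbitrary Point

Put
$$b_n=n^{-1/(2s+2\beta+1)},\qquad d(u)=\min\{\operatorname{dist}(u,\Lambda),b_n\},\qquad w(u)=1+n\,d(u)^{2\beta},$$
with $d=b_n$ if $\Lambda$ is empty. Let $e(H)$ be the minimum of $\int_{x-H}^{x+H}P^2w$ over monic polynomials of degree $\ell$. This function is positive, continuous and nondecreasing. The bandwidth $H$ is the unique solution of
$$H^{2(s-\ell)}e(H)=1. \tag{3}$$
Since $1\le w\le2b_n^{-2s-1}$, we have $b_n\lesssim H\lesssim1$. Put $I=[x-H,x+H]$ and
$$V_n(x,\Lambda)=\max\Big\{P(x)^2:\ P\in\mathcal P,\ \int_IP^2w\le1\Big\}. \tag{4}$$
This is the reciprocal of a Christoffel function. It is computed by inverting one moment matrix of size $\ell+1$. For $s\le1$ it equals $H^{2s}$. For $s=2$ it equals $(\int_Iw)^{-1}+H^2(x-\bar u)^2$, where $\bar u$ is the barycentre of $w$ on $I$.

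The estimator places one window in each gap of $\Lambda$. Take the components of $(x-H,x+H)\setminus\Lambda$, and cut those longer than $b_n$ into open pieces with lengths in $[b_n/2,b_n]$. Call the resulting intervals *cells*, and put
$$v=n\sum_{\text{cells }G}|G|^{2\beta}U_G.$$
Let $K\in\mathcal P$ satisfy $\int_IKP(1+v)=P(x)$ for all $P\in\mathcal P$. Define
$$S_n=Kv,\qquad \hat g_n(x)=\frac1n\sum_{i=1}^nW_{S_n}(Y_i).$$

**Theorem 1** *Assume a)–c). For every closed set $\Lambda\subset\mathbb R$, every $x\in\mathbb R$ and every $n\ge1$:*

*1) $\displaystyle\sup_{\mathcal M(\Lambda)}E\big(\hat g_n(x)-f(x)\big)^2\lesssim V_n(x,\Lambda)$;*

*2) $R_n(x,\mathcal M(\Lambda))\gtrsim V_n(x,\Lambda)$;*

*3) $V_n(x,\Lambda)\asymp\sup\{g(x)^2:\ \|g\|_{(s)}\le1,\ \int g^2w\le1\}$.*

*The constants do not depend on $\Lambda$, $x$ or $n$.*

Proof: Write $b=b_n$ and $V=V_n(0,\Lambda)$. We begin with two facts.

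Let $p_j$, $j\le\ell$, be the monic orthogonal polynomials for $w$ on $I$. Their zeros lie in $I$, so $|p_j|\le(2H)^j$ on $I$. Since $u^{\ell-j}p_j$ is monic of degree $\ell$, (3) gives $\int_Ip_j^2w\ge H^{-2(s-j)}$. The orthonormal polynomials are thus bounded by $2^\ell H^s$ on $I$. Hence
$$\sup_IP^2\lesssim H^{2s}\int_IP^2w\quad(P\in\mathcal P),\qquad\text{and so}\quad V\lesssim H^{2s}. \tag{5}$$

Next, $d\gtrsim|G|$ on the support of $U_G$, so $1+v\lesssim w$. Also $d\lesssim|G|$ on the whole cell $G$. Indeed, either $G$ has an endpoint in $\Lambda$, or $|G|\ge b/2$, or $|G|=2H\gtrsim b$. Outside the cells, $d=0$ almost everywhere in $I$. Applying (2) on each cell gives
$$\int_IP^2(1+v)\asymp\int_IP^2w,\qquad P\in\mathcal P.$$
Now $K(0)$ is the maximum in (4) for the weight $1+v$. Therefore
$$K(0)=\int_IK^2(1+v)\asymp V,\qquad H^{2(s-\ell)}e_{1+v}\asymp1. \tag{6}$$

1) By Lemma 2 and (2),
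$$\|S_n\|_\beta^2\lesssim n^2\sum_G|G|^{2\beta+1}\sup_GK^2\lesssim n\int_IK^2v\lesssim nV.$$
By Lemma 1, the variance of $\hat g_n(0)$ is at most $CV$. The function $S_n$ vanishes on $\Lambda$, so $\nu$ does not contribute to the mean, and
$$E\hat g_n(0)-f(0)=\Big(\int_IKf(1+v)-f(0)\Big)-\int_IKf.$$
The first term is $O(\sqrt V)$ by Lemma 3 and (6). The second is at most $L\sqrt{2HK(0)}\lesssim\sqrt V$ in absolute value.

2) It suffices to find a function $g$ and a signed measure $\eta$ carried by $\Lambda$, both supported in a fixed bounded interval, such that $\Delta=g\,du-\eta$ has total mass zero and
$$g(0)^2\gtrsim V,\qquad\|g\|_{(s)}\lesssim1,\qquad|\eta|(\mathbb R)\lesssim1,\qquad n\|\Delta\|_{-\beta}^2\lesssim1. \tag{7}$$
Indeed, for a small constant $\theta>0$ put
$$\mu_0=\big(1-\theta|\eta|(\mathbb R)\big)f_0\,du+\theta|\eta|,\qquad\mu_1=\mu_0+\theta\Delta.$$
Both laws come from pairs in $\mathcal M(\Lambda)$, whose densities differ by $\theta g(0)$ at $0$. By Lemma 1, the $\chi^2$ divergence of $\mu_1*h$ from $\mu_0*h$ is at most $1/n$. For the whole sample it is then at most $e-1$. The two-point bound [19, Section 2.4] gives a minimax risk of at least $c\theta^2g(0)^2$.

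Let $C_0\ge4r$ be a large constant. We construct $g$ and $\eta$ in two cases.

*Case $H\le C_0b$.* Here $V\lesssim b^{2s}$ by (5), and the classical perturbation works. Take $\eta=0$ and $g(u)=b^s\phi(u/b)$, where $\phi\in C_c^\infty(-1,1)$, $\phi(0)=1$, and the moments of $\phi$ of order less than $r$ vanish. Then
$$\|g\|_{-\beta}^2\le b^{2s+2\beta+1}\int|\xi|^{-2\beta}|\Phi_\phi|^2d\xi\lesssim1/n,$$
and (7) holds.

*Case $H>C_0b$.* We first show that $\operatorname{dist}(u,\Lambda)<b$ on $J_0=[-H/2,H/2]$. Otherwise $w\gtrsim nb^{2\beta}$ on a subinterval of $I$ of length $b$. Then (2) gives $e(H)\gtrsim b^{-2(s-\ell)}$, and (3) gives $H\lesssim b$. This is impossible for large $C_0$.

Call a closed interval *full* if each of its $2r$ equal closed parts meets $\Lambda$. The interval $J_0$ is full. Starting from $J_0$, bisect an interval $J$ whenever both halves are full and $n|J|^{2\beta}>1$. The process ends with a finite partition of $J_0$ into full intervals.

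Let $J$ be a final interval. Either $n|J|^{2\beta}\le1\le w$, or $J$ contains an interval of length $|J|/(4r)$ that misses $\Lambda$. On the middle half of such an interval, $d=\operatorname{dist}(\cdot,\Lambda)\gtrsim|J|$. In both cases (2) gives
$$n|J|^{2\beta}\int_JP^2\lesssim\int_JP^2w,\qquad P\in\mathcal P. \tag{8}$$

Let $P$ attain the maximum in (4), and put $g=PU_{J_0}$. Then $g(0)^2=V$. By (2) and (5), $|g^{(j)}|\lesssim H^{s-j}$ for $j\le\ell+1$, so $\|g\|_{(s)}\lesssim1$.

In each final $J$, choose one point of $\Lambda$ in each odd-numbered part. These $r$ nodes satisfy the condition of Lemma 2. Define $\eta$ by
$$\int\psi\,d\eta=\sum_J\int_Jg\,\Pi_J\psi.$$
It is carried by finitely many points of $\Lambda$, it has the same mass as $g$, and $|\eta|(\mathbb R)\lesssim\int|g|\lesssim1$. By Lemma 2, the Cauchy–Schwarz inequality and (8),
$$\Big|\int\psi\,d\Delta\Big|\lesssim\sum_J|J|^\beta\Big(\int_JP^2\Big)^{1/2}|\psi|_{\beta,J}\lesssim n^{-1/2}\|\psi\|_\beta.$$
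Duality gives the last condition in (7).

3) Let $P$ attain the maximum in (4). Whatever the size of $H$, (2) and (5) show that a small constant multiple of $PU(\cdot/H)$ is admissible. So the supremum is at least $cV$. Conversely, let $g$ be admissible. Lemma 3, (6) and the bound $1+v\lesssim w$ give
$$|g(0)|\le\Big|\int_IKg(1+v)\Big|+C\sqrt V\lesssim\sqrt V.\qquad∎$$

### C. Rates for Particular Sets

We say that $\Lambda$ is *porous at $x$* if
$$\liminf_{t\to0}\ t^{-1}\max_{|u-x|\le t}\operatorname{dist}(u,\Lambda)>0.$$

**Corollary 1** *Assume a)–c), and write $R_n=R_n(x,\mathcal M(\Lambda))$.*

*1) For fixed $\Lambda$ and $x$, $R_n\to0$ if and only if $x$ is not an interior point of $\Lambda$.*

*2) For fixed $\Lambda$ and $x$, $R_n=O(n^{-2s/(2s+2\beta+1)})$ if and only if $\Lambda$ is porous at $x$.*

*3) For all $q,n\ge1$,*
$$\sup_{\#\Lambda\le q}R_n\asymp\min\big\{1,\ (q^{2\beta}/n)^{2s/(2s+2\beta+1)}\big\}.$$

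*4) If $\Lambda=\{0\}\cup\{\pm m^{-a}:m\ge1\}$ with $a>0$, and $x=0$, then $R_n\asymp n^{-2s/(2s+1+2\beta(1+1/a))}$, with constants depending also on $a$.*

Proof: We use two rules, valid for $0<t\le1$.

(L) If $t^{2s}\int_{-t}^tw\lesssim1$, then $R_n\gtrsim t^{2s}$. This follows from Theorem 1 by taking $g=ct^sU(\cdot/t)$ in part 3).

(U) If $w\gtrsim t^{-2s-1}$ on a subset of $[-t,t]$ of measure $\gtrsim t$, then $R_n\lesssim t^{2s}$. Indeed, a monic polynomial of degree $\ell$ has modulus at least $(\epsilon t)^\ell$ outside a set of measure $2\ell\epsilon t$. So $e(t)\gtrsim t^{-2(s-\ell)}$, which gives $H\lesssim t$, and (5) applies.

1) If $0$ is interior to $\Lambda$, use (L) with a fixed small $t$. Otherwise every $[-t,t]$ contains an interval on which $w\to\infty$ uniformly. Then $e(t)\to\infty$ for each $t$, so $H\to0$, and (5) applies.

2) If $\Lambda$ is porous at $0$, use (U) with $t=b_n$. If not, take $t_j\to0$ such that $\operatorname{dist}(\cdot,\Lambda)=o(t_j)$ on $[-t_j,t_j]$. Fix $A>1$ and choose $n_j$ with $b_{n_j}\sim t_j/A$. Then $t_j^{2s}\int_{-t_j}^{t_j}w\to0$. By (L), $R_{n_j}\ge cA^{2s}b_{n_j}^{2s}$ for large $j$, with $c$ independent of $A$. As $A$ is arbitrary, the classical rate fails.

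3) Put $t=(q^{2\beta}/n)^{1/(2s+2\beta+1)}$, so that $t/q\le b_n$. Suppose $t\le1$. For any $q$ points, $d\ge t/(2q)$ on at least half of $[-t,t]$, and (U) applies. For $q$ equally spaced points in $[-t,t]$, (L) applies. If $t>1$, use the same lower bound on $[-1,1]$ and the trivial bound $R_n\le L^2$.

4) For small $t$, the distance to $\Lambda$ is $\lesssim t^{1+1/a}$ on $[-t,t]$. It is of this order on a fixed proportion of $[t/2,t]$. Choose $t$ with $nt^{2s+1+2\beta(1+1/a)}=1$. Then $t^{1+1/a}\le b_n$, and both rules apply. ∎

For fixed $q$ and $s=2$, part 3) gives the rate $n^{-4/(2\beta+5)}$ in the model of [1]. By part 2), the classical rate holds even at every point of the middle-third Cantor set, whatever measure that set carries.

## III. ESTIMATION OF THE DENSITY FOR UNKNOWN JUMP POINTS

Let $\mathcal M_q$ be the union of the classes $\mathcal M(\Lambda)$ with $\#\Lambda\le q$. No separation of the jump points is assumed, and the amplitudes may be arbitrarily small.

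**Theorem 2** *Assume a)–c). If $q\ge1$ and $q\log^2(eq)\le n^{1/(2\beta+1)}$, then for every $x$,*
$$R_n(x,\mathcal M_q)\asymp t^{2s},\qquad t=\Big(\frac{q^{2\beta+1}}{n\log^3(eq)}\Big)^{1/(2s+2\beta+1)}.$$

By comparison with Corollary 1, not knowing the positions costs a factor of order $q/\log^3(eq)$ in sample size, in the worst case.

Proof: Cut $I=[-t/2,t/2]$ into $N\asymp q$ consecutive open cells $G_j$ of equal length. The value of $N$ is specified in each part. Put
$$\gamma=t/N,\qquad\sigma^2=\frac1{n\gamma^{2\beta+1}}.$$
Then
$$\sigma\asymp t^s\log^{3/2}(eq),\qquad t^{s+1}\log^2(eq)\le1,\qquad n\gamma\gtrsim1. \tag{9}$$
The second relation follows from the condition on $q$, because $(s+1)(2\beta+1)\ge2s+2\beta+1$. The third follows from $q\le n$, which gives $(n\gamma)^{2s+2\beta+1}\gtrsim n^{2\beta}/\log^3(en)$.

**1) Upper bound.** We may suppose that the sample size is Poisson with mean $n'=n/2$. Indeed, this size exceeds $n$ with probability at most $e^{-cn}\lesssim t^{2s}$, and in that case we return $0$.

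Put $\psi_j=U_{G_j}/\int U_{G_j}$, $W_j=W_{\psi_j}$ and $m_j=\int\psi_j\,d\mu$. For $Q\in\mathcal P$, write $Q_j=\int\psi_jQ$ and $\|Q\|=\sup_I|Q|$. The oscillation of $Q$ on a cell is at most $C\|Q\|/N$. Take $N=N_0q$ with $N_0$ a large integer constant. Then, for every set $\mathcal J$ of at most $q$ indices,
$$\|Q\|\lesssim\frac1N\sum_j|Q_j|,\qquad\sum_{j\in\mathcal J}|Q_j|\le\frac14\sum_j|Q_j|. \tag{10}$$

Let $\mathcal J$ index the cells charged by $\nu$. Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $\ell$, minus $Lt^s$. The numbers $z_j=m_j-P_j$ satisfy $z_j\ge0$ for all $j$, and $z_j\le2Lt^s$ for $j\notin\mathcal J$.

By Lemmas 1 and 2, the matrix $\Gamma_{jj'}=E[W_j(Y_1)W_{j'}(Y_1)]/n'$ has operator norm at most $C\sigma^2$. Hence
$$|\Gamma_{jj'}|\lesssim\sigma^2,\qquad\sum_{j,j'}|\Gamma_{jj'}|\lesssim N^{3/2}\sigma^2. \tag{11}$$

*A preliminary estimate.* Put $\hat m_j=\sum_iW_j(Y_i)/n'$. Fourier inversion and (9) give $\|W_j\|_\infty/n'\lesssim\gamma^{-\beta-1}/n\lesssim\sigma$. The cumulant of $\hat m_j$ of order $p$ is $n'E(W_j(Y_1)/n')^p$, which is $O(\sigma^p)$ for $2\le p\le8$. Thus $E(\hat m_j-m_j)^8\lesssim\sigma^8$.

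Let $\tilde Q\in\mathcal P$ minimize $\sum_j|\hat m_j-Q_j|$. Comparing with $Q=P$ and using the triangle inequality, we get
$$\sum_{j\notin\mathcal J}|\tilde Q_j-P_j|-\sum_{j\in\mathcal J}|\tilde Q_j-P_j|\le2\sum_{j\notin\mathcal J}|\hat m_j-P_j|.$$
By (10) and $t^s\lesssim\sigma$,
$$E\|\tilde Q-P\|^8\lesssim\sigma^8. \tag{12}$$

*A statistic that uses the positivity of $\nu$.* Put $k=\lceil c_0\log(eq)\rceil$ with $c_0$ a small constant, and $\tau=\sigma\sqrt k$. With $T_k$ the Chebyshev polynomial of degree $k$, let
$$F(z)=T_k(2e^{-z/\tau}-1)=\sum_{p=0}^k\alpha_pe^{-pz/\tau}.$$
The coefficients alternate in sign, so $\sum|\alpha_p|=T_k(3)\le6^k$. We have $|T_k|\le1$ on $[-1,1]$. On $[1,\infty)$, $T_k$ is convex with $T_k'(1)=k^2$. Therefore
$$F(z)\le1\quad(z\ge0),\qquad F(z)\ge-1+2k^2(-z)_+/\tau\quad(z\in\mathbb R). \tag{13}$$

We estimate $\Psi(Q)=N^{-1}\sum_jF(m_j-Q_j)$ by
$$\hat\Psi(Q)=\frac1N\sum_{j,p}\alpha_p\,\hat e_{jp}\,e^{pQ_j/\tau},\qquad\hat e_{jp}=\prod_i\Big(1-\frac{pW_j(Y_i)}{\tau n'}\Big).$$
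For a Poisson sample and bounded $\phi$, $E\prod_i(1+\phi(Y_i))=\exp(n'E\phi(Y_1))$. So the variables $\zeta_{jp}=e^{pP_j/\tau}(\hat e_{jp}-e^{-pm_j/\tau})$ are centred, and
$$|E\zeta_{jp}\zeta_{j'p}|=e^{-p(z_j+z_{j'})/\tau}\big|e^{p^2\Gamma_{jj'}/\tau^2}-1\big|\le C^k|\Gamma_{jj'}|/\sigma^2.$$
By (11), each partial sum $N^{-1}\sum_{j\le j_0}\zeta_{jp}$ has second moment at most $C^kN^{-1/2}$. Moreover,
$$\hat\Psi(Q)-\Psi(Q)=\sum_p\frac{\alpha_p}N\sum_j\zeta_{jp}\,e^{p(Q_j-P_j)/\tau}.$$
If $\|Q-P\|\le2\tau$, the exponential weights are at most $e^{2k}$, and consecutive weights differ by at most $C^k/N$. Summation by parts in $j$ gives, for $c_0$ small enough,
$$E\sup_{\|Q-P\|\le2\tau}|\hat\Psi(Q)-\Psi(Q)|\le C^kN^{-1/4}\lesssim q^{-1/8}. \tag{14}$$

*The final estimate.* Let $\hat Q$ maximize $\sum_jQ_j$ over
$$\{Q\in\mathcal P:\ \|Q-\tilde Q\|\le\tau,\ \hat\Psi(Q)\le2\},$$
and put $\hat Q=\tilde Q$ if this set is empty. We estimate $f(0)$ by $\hat Q(0)$. Write $D=\hat Q-P$.

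Let $B$ be the event that $\|\tilde Q-P\|\le\tau$ and the supremum in (14) is at most one. By (12) and (14), $\Pr(B^c)\lesssim k^{-4}$.

On $B$, the polynomial $P$ is feasible by (13), so $\sum_jD_j\ge0$. Also $\Psi(\hat Q)\le3$, so (13) gives $N^{-1}\sum_j(D_j-z_j)_+\le2\tau/k^2$. Using (10) for the indices in $\mathcal J$, we obtain
$$\frac1N\sum_j|D_j|\le\frac2N\sum_j(D_j)_+\le\frac{4\tau}{k^2}+4Lt^s+\frac1{2N}\sum_j|D_j|.$$
Since $\tau/k^2=\sigma k^{-3/2}\asymp t^s$, this gives $\|D\|\lesssim t^s$ on $B$.

In all cases $\|D\|\le\tau+\|\tilde Q-P\|$, so
$$E\|D\|^21_{B^c}\lesssim\tau^2\Pr(B^c)+\tau^{-6}E\|\tilde Q-P\|^8\lesssim\sigma^2k^{-3}\asymp t^{2s}.$$
As $|P(0)-f(0)|=Lt^s$, the upper bound follows.

**2) Lower bound.** For bounded $q$ it follows from Corollary 1, part 3). So let $q$ be large, and put
$$N=\lfloor q/(r+1)\rfloor,\qquad k=\lceil\log q\rceil,\qquad a_*=\theta\sigma\gamma\sqrt k,$$
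where $\theta$ is a small constant.

*Two priors.* By Markov's polynomial inequality, $|Q'(0)|\le(2k^2/a_*)\sup_{[0,a_*]}|Q|$ when $\deg Q<k$. The Hahn–Banach theorem gives nonnegative measures $\pi_0,\pi_1$ on $[0,a_*]$, with masses summing to at most one, such that
$$\frac{a_*}{2k^2}Q'(0)+\int Q\,d(\pi_1-\pi_0)=0,\qquad\deg Q<k. \tag{15}$$
Taking $Q=1$ shows that their masses are equal.

Put $\omega=\theta U_I/\gamma$ and $g=a_*\omega/(2k^2)$. Then $\int\omega\le\theta N$. By (9), $g(0)\asymp\theta^2t^s$, and $\|g\|_{(s)}\le L/2$ for small $\theta$. For $0\le y\le1$, let
$$\eta_y=y\,g\,du+\sum_ia_i\delta_{u_i},$$
where $(u_i,a_i)$ is a Poisson process with intensity $\omega(u)du\otimes((1-y)\pi_0+y\pi_1)$.

We add further atoms to hide the low frequencies. In each cell fix $r$ nodes as in Lemma 2. Let $Z$ put independent masses on these $rN$ nodes. Each mass is a sum of $k$ independent variables with density proportional to $U_{(0,\,\sigma\gamma/\sqrt k)}$. Placing derivatives on different convolution factors shows that its density $\rho$ satisfies
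$$\int|\rho^{(j)}|\le\Big(\frac{C\sqrt k}{\sigma\gamma}\Big)^j,\qquad j\le k. \tag{16}$$
With $Z$ independent of $\eta_y$, put $\mu_y=f_1\,du+\eta_y+Z$. The two priors are the laws of $\mu_0$ and $\mu_1$.

*The effect of one atom.* For a finite measure $\mu$, let $\mathbb P_\mu$ be the law of a Poisson sample with intensity $2n\,\mu*h$. Fix an event $B$. Then
$$\mathbb P_\mu(B)=e^{-2n\mu(\mathbb R)}\sum_{j\ge0}\frac{(2n)^j}{j!}\int1_B\,d(\mu*h)^{\otimes j}.$$
This is an entire power series in $\mu$ for the total variation norm. At nonnegative $\mu$ its derivative of order $j$ has norm at most $(4n)^j$. This justifies the differentiations below.

For a finite measure $\eta\ge0$, put $\Theta(\eta)=E_Z\mathbb P_{f_1+\eta+Z}(B)$. We claim that, for $u\in I$ and $a\ge0$,
$$|\partial_a^k\Theta(\eta+a\delta_u)|\le\Big(\frac{C\sqrt k}{\sigma\gamma}\Big)^k. \tag{17}$$
Since $\eta$ is arbitrary, it suffices to treat $a=0$.

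Let $l(u)$ be the vector of Lagrange weights at $u$ for the nodes of its cell, completed by zeros. We identify vectors with measures on the nodes, and put $\Delta_u=\delta_u-l(u)$. This measure has mass zero, and $\|\Delta_u\|_{-\beta}^2\lesssim\gamma^{2\beta-1}$ by Lemma 2. Writing $\boldsymbol\rho$ for the joint density of $Z$, a change of variables gives
$$\Theta(\eta+a\delta_u)=\int\mathbb P_{f_1+\eta+z+a\Delta_u}(B)\,\boldsymbol\rho(z-a\,l(u))\,dz. \tag{18}$$

For $\mu\ge f_1\,du$, Lemma 1 gives
$$\chi:=2n\int\frac{(\Delta_u*h)^2}{\mu*h}\lesssim n\gamma^{2\beta-1}=(\sigma\gamma)^{-2}.$$
The density of $\mathbb P_{\mu+a\Delta_u}$ with respect to $\mathbb P_\mu$ is $\prod_i(1+a\phi(Y_i))$, where $\phi=(\Delta_u*h)/(\mu*h)$ is centred. The coefficient of $a^j$ in this product has second moment $\chi^j/j!$. So, for $j\le k$, the $j$-th derivative of $\mathbb P_{\mu+a\Delta_u}(B)$ at $0$ has modulus at most $(j!\,\chi^j)^{1/2}\le(k\chi)^{j/2}$. The vector $l(u)$ has at most $r$ nonzero entries, all bounded. Leibniz's rule in (18), together with (16), now proves (17).

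By (17), on $[0,a_*]$ the function $a\mapsto\Theta(\eta+a\delta_u)$ differs from its Taylor polynomial of degree $k-1$ by at most $(C\theta k)^k/k!$. For small $\theta$ this is at most $e^{-k}\le1/q$.

*Comparison of the priors.* Differentiate in $y$ the Poisson series for $E\Theta(\eta_y)$. Since $\pi_0$ and $\pi_1$ have equal masses, we obtain
$$\frac{d}{dy}E\Theta(\eta_y)=E\int\Big[\frac{a_*}{2k^2}\,\partial_a\Theta(\eta_y+a\delta_u)\big|_{a=0}+\int\Theta(\eta_y+a\delta_u)\,d(\pi_1-\pi_0)(a)\Big]\omega(u)\,du.$$
By (15), the Taylor polynomial contributes nothing to the bracket. The remainder has zero derivative at $0$, so it contributes at most $1/q$. Hence $|E\Theta(\eta_1)-E\Theta(\eta_0)|\le\theta$. As $B$ is arbitrary, the laws of the Poisson sample under the two priors are within $\theta$ in total variation.

*Return to $n$ observations.* Under either prior, with probability at least $1-\theta$ there are at most $N$ points $(u_i,a_i)$. In that case $\mu_y$ has at most $q$ atoms, and by (9),
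$$1\le\mu_y(\mathbb R)\le1+CN\sigma\gamma\sqrt k\lesssim1+t^{s+1}k^2\lesssim1.$$
The normalized measure $\bar\mu_y=\mu_y/\mu_y(\mathbb R)$ then belongs to $\mathcal M_q$. Since $f_1(0)=0$, its density at $0$ is zero for $y=0$ and at least $c\theta^2t^s$ for $y=1$.

Given $\mu_y$ and its size, the Poisson sample is i.i.d. with density $\bar\mu_y*h$. Its size is at least $n$ with probability at least $1-e^{-cn}$. Apply an estimator with maximal risk $R$ to the first $n$ points, and compare the result with $c\theta^2t^s/2$. The two error probabilities of this test sum to at least $1-\theta$, so
$$1-\theta\le2\theta+2e^{-cn}+\frac{8R}{c^2\theta^4t^{2s}}.$$
Since $\theta$ is small and $n\ge q$ is large, $R\gtrsim t^{2s}$. ∎

The proof also covers an unknown set of fractional dimension. Fix $0<\alpha<1$ and $C_1\ge1$. Let $\mathcal D_\alpha$ be the union of the classes $\mathcal M(\Lambda)$ over the closed sets that, for each $0<\epsilon\le1$, can be covered by at most $C_1\epsilon^{-\alpha}$ intervals of length $\epsilon$.

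**Corollary 2** *Assume a)–c). As $n\to\infty$, with constants depending also on $\alpha$ and $C_1$,*
$$R_n(x,\mathcal D_\alpha)\asymp(n\log^3n)^{-\frac{2s(1-\alpha)}{2s(1-\alpha)+2\beta+1}}.$$

Proof: Take $q=\lceil A(n\log^3n)^{\alpha/(2s(1-\alpha)+2\beta+1)}\rceil$ with $A>0$ fixed. For large $n$ the condition of Theorem 2 holds, and $t^{2s}$ has the stated order. Moreover $q(t/q)^\alpha$ tends to a constant multiple of a positive power of $A$.

The upper bound in Theorem 2 used only that $\nu$ charges at most $q$ cells. Here it charges at most $2C_1(t/(N_0q))^{-\alpha}$ cells, which is at most $q$ for large $A$.

The lower bound used only sets of at most $q$ points in an interval of length $t$. If $\epsilon\ge t$, one interval of length $\epsilon$ covers such a set. Otherwise the number needed is at most
$$\min\{q,2t/\epsilon\}\le2q(t/q)^\alpha\epsilon^{-\alpha}.$$
For small $A$, these sets are therefore allowed in $\mathcal D_\alpha$. ∎

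## IV. CONCLUSION

For ordinary smooth errors satisfying a)–c), the pointwise minimax risk in the mixed model is determined up to constants for every known closed set. It depends on the set only through the weight $w$, and porosity at $x$ is the exact condition for the classical rate. When $q\log^2(eq)\le n^{1/(2\beta+1)}$, the worst configuration of $q$ jump points reduces the effective sample size to $n/q^{2\beta}$ if the positions are known, and to $n\log^3(eq)/q^{2\beta+1}$ if they are not.

Both estimators use the smoothness $s$, and the second also uses the bound $q$. We have not studied the choice of these parameters from the data, exact constants, supersmooth errors, or the estimation of the amplitudes.
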